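# Randomise or Pay: The Efficiency of Audits under Bounded Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit of an operating rate can be made valid under $r$-wise independence by collecting more data. We ask how quickly this cost vanishes as $r$ grows, and whether the auditor needs a coin to achieve the best rate. Let $n$ be the sample size required under independence for a narrow tolerance region. When $r\to\infty$ and $r=o(n)$, the optimal randomised audit needs $n\{1+(\pi^2/3+o(1))/r\}$ units. The constant does not depend on the nominal rate, the level or the required power. Deterministic rules based on the count have a relative excess of order $r^{-1/2}$, whose constant we also determine. For $r=o(n^{1/6})$, no deterministic function of the full outcome vector improves that constant, so the data cannot supply the coin. For $r\gg n^{2/3}\log^4n$ this fails, and a deterministic rule that reads the arrangement of the outcomes beats every deterministic rule based on the count.

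## 1 Introduction

Systems that raise alarms or refer cases for review come with a claim about how often they act. Anonymous (2027) studies audits of such claims that remain valid when outcomes are only $r$-wise independent. That paper computes the minimum sample size $N_r^\star$ at orders two to five, and finds its growth at fixed even order as the error level tends to zero. Its optimal rules randomise over a wide ramp of counts. Its deterministic gates, which certify on an interval of counts, use 30 to 64% more units.

We ask what the auxiliary coin is worth. Under independence it is worth almost nothing. Moreover, the arrangement of the outcomes is then uniform given their count, so it can serve as a coin. Under bounded independence the unknown law may couple the arrangement to the count. Symmetrisation does not settle whether the arrangement remains useful, because it turns deterministic rules into randomised ones.

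We work in the regime used to define Pitman efficiency, where level and power are fixed and the tolerance region shrinks. Known results suggest a cost of order $r^{-1/2}$, since that is how far $r$-wise independence can move a threshold probability (Benjamini et al., 2012; Derksen et al., 2024). The optimal cost is of order $1/r$.

Our contributions are the following.

- We prove that the relative excess of the best randomised rule is asymptotic to $\pi^2/(3r)$, and we identify a ramp that attains it (Section 3).
- We find the exact leading cost of deterministic count rules. For $r=o(n^{1/6})$ it is also the cost of arbitrary deterministic rules (Section 4).
- We show that some restriction on $r$ is necessary, by constructing better deterministic rules at high orders (Section 4).

## 2 Narrow contracts under bounded independence

### 2.1 The contract

Let $Y\in\{0,1\}^N$ and $T=\sum_iY_i$. Write $\mathcal L_r(p)$ for the $r$-wise independent laws with $\mathrm{Bern}(p)$ marginals, $\mathbb E_p$ for expectation under independence, and $b_p$ for the binomial mass function.

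A *rule* $\psi:\{0,1\}^N\to[0,1]$ gives the probability of certifying. It is *valid* if $\mathbb E_P\psi\le\alpha$ for all $p\notin(L,U)$ and $P\in\mathcal L_r(p)$. Its *retention* is $\mathbb E_{p_0}\psi$. Let
$$N_r^\star\le N_r^{\rm det}\le N_r^{\rm cnt}\le N_r^{\rm gate}$$
be the least $N$ at which a valid rule has retention at least $\rho$. The four minima range over all rules, $\{0,1\}$-valued rules, $\{0,1\}$-valued functions of $T$, and indicators of intervals of counts. Let $n$ be the first of these minima under full independence.

We use two standard reductions (Benjamini et al., 2012; Anonymous, 2027). Averaging a rule over permutations preserves validity and retention. Also, for a valid $\psi$ and each null rate $p$, there is a *dual polynomial* $f\ge\psi$ of degree at most $r$ with $\mathbb E_pf\le\alpha$. If $\psi$ depends only on $T$, then $f$ can be taken to be a polynomial in $T$.

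Fix $p_0\in(0,1)$, $0<\alpha<\rho<1$ and $z_L<0<z_U$. Put $L=p_0+z_L\delta$ and $U=p_0+z_U\delta$. **All limits are taken along an arbitrary sequence with**
$$\delta\to0,\qquad r\to\infty,\qquad r=o(n).$$

### 2.2 The independent benchmark

Let $\varphi$ be the standard normal density. For $\nu>0$ and $p\in\{L,U\}$, put $\varphi_p(x)=\varphi(x-z_p\sqrt\nu)$. The most powerful level-$\alpha$ test of $\{\varphi_L,\varphi_U\}$ against $\varphi$ certifies on an interval $(\bar c_1,\bar c_2)$ of probability $\alpha$ under both null densities (Lehmann & Romano, 2005, Theorem 3.7.1). This interval is the positivity set of
$$G=\varphi-\bar\lambda_L\varphi_L-\bar\lambda_U\varphi_U$$
for unique $\bar\lambda_L,\bar\lambda_U>0$. Take the value $\nu=\bar\nu$ at which the power is $\rho$, and define
$$\Gamma=G'(\bar c_1)-G'(\bar c_2)>0,\qquad \kappa=\pi\sqrt2\,\frac{\varphi(\bar c_1)+\varphi(\bar c_2)}{\Gamma}.$$
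Let $\beta_N$ be the best retention of a rule valid under independence. The *loss* of $\psi$ is $\beta_N-\mathbb E_{p_0}\psi$.

**Lemma 1 (Retention per unit).** *We have $n\sim\bar\nu p_0(1-p_0)/\delta^2$. For $N\sim n$,*
$$\beta_N=\rho+\Big(\frac\Gamma2+o(1)\Big)\frac{N-n}n+O(1/n).$$

Suppose that the least loss in a class of valid rules is $(1+o(1))\Delta$ along every sequence $N\sim n$, where $1/n\ll\Delta\ll1$. No valid rule reaches the target below $n$, so Lemma 1 shows that the class needs
$$n\{1+(2/\Gamma+o(1))\Delta\}\tag{1}$$
units. We therefore assume $N\sim n$ and study the loss.

### 2.3 The resolution of the count

Put $\sigma^2=Np_0(1-p_0)$, $x_t=(t-Np_0)/\sigma$ and $X=x_T$. For fixed $\varepsilon\in(0,1)$, let
$$h=\pi\sqrt{2/r},\qquad h_+=(1+\varepsilon)h,\qquad m=\lfloor(1-\varepsilon)\sigma h\rfloor.$$
Then $m\to\infty$. A rate $p$ is *local* if $p-p_0=O(\delta)$.

**Proposition 1 (Resolution).** *The following hold uniformly over local $p$.*

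*(a) If $u$ is entire of exponential type at most $2\pi/h_+$ and $\int|u|=O(1)$, then $\mathbb E_Pu(X)=\mathbb E_pu(X)+O(r^{-2})$ for all $P\in\mathcal L_r(p)$.*

*(b) Let $u$ have uniformly bounded support and $C^6$ norm. Let $F\ge0$ be $m$-periodic on $\mathbb Z$ with mean one. Every real polynomial $f$ of degree at most $r$ satisfies*
$$\big|\mathbb E_p\big[f(T)u(X)\{F(T)-1\}\big]\big|=O(r^{-2})\,\mathbb E_p|f(T)|.$$

Thus the assumption fixes the law of $X$ at wavelengths above $h$, while dual polynomials cannot detect reweighting at wavelengths below $h$ (Appendix A).

## 3 Randomised sample complexity

**Theorem 1 (Universal excess).**
$$\frac{N_r^\star}{n}=1+\frac{\pi^2/3+o(1)}{r}.$$
*The same expansion holds if retention $\rho$ is required under every law in $\mathcal L_r(p_0)$.*

The excess is $h^2/6$, the average variance added by unbiased random rounding to a grid of spacing $h$. The rule that attains it replaces each edge of the gate by a rescaled copy of the function of Vaaler (1985),
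$$H(x)=\frac{\sin^2\pi x}{\pi^2}\Big\{\sum_{k\ne0}\frac{\operatorname{sgn}k}{(x-k)^2}+\frac2x\Big\}.$$
Proposition 1(a) makes the ramp valid. Its cost is quadratic in its width because $G$ vanishes at the edges. The lower bound reweights the two boundary laws periodically near those edges (Appendix C).

## 4 Deterministic rules

**Theorem 2 (The data cannot supply the coin).** *Both $N_r^{\rm cnt}/n$ and $N_r^{\rm gate}/n$ equal*
$$1+\frac{\kappa+o(1)}{\sqrt r}.$$
*If $r=o(n^{1/6})$, the same expansion holds for $N_r^{\rm det}/n$.*

For sufficiently narrow contracts, a small relative excess $\tau$ therefore needs order about $\pi^2/(3\tau)$ with a coin and about $\kappa^2/\tau^2$ without one.

The obstruction is integrality. Near an edge, a dual polynomial has almost the same smoothed sum over every residue class modulo $m$. For a deterministic rule, the fractional parts of those sums run once around the circle. The polynomial must then exceed the rule by one half per class on average (Appendix D).

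**Theorem 3 (The arrangement helps at high orders).** *If $r\ge n^{2/3}$, then*
$$\frac{N_r^{\rm det}}n\le1+O\Big(\frac{n\log^6n}{r^2}\Big).$$
*In particular, $N_r^{\rm det}-n=o(N_r^{\rm cnt}-n)$ when $r\gg n^{2/3}\log^4n$.*

Each edge of this rule asks whether some set in a fixed list of sets of units consists entirely of ones. The list is chosen before the unknown law, and validity holds for every law, including laws that depend on the list (Appendix E).

## 5 Related work

**Robust audits.** The contract and the comparison of gates with randomised optima come from Anonymous (2027). Its search over deterministic rules concerns functions of the count. Magesh et al. (2023) optimise tests under moment constraints. Dvoretzky et al. (1951) eliminate randomisation for finitely many atomless laws. Theorem 2 measures the cost of eliminating it over $\mathcal L_r$.

**Limited independence.** Threshold probabilities move by $O(r^{-1/2})$ (Benjamini et al., 2012; Diakonikolas, Kane & Nelson, 2010), and Derksen et al. (2024) prove a matching lower bound. Boppana et al. (2019) show that a sum of fair bits can be confined to a residue class modulo $m$ up to order $\Theta(N/m^2)$, which anticipates the scale $h$. Smoothing in the Fourier domain appears in Kane et al. (2010). These results concern prescribed functions. Our lower bounds range over all rules in each class and match the constructions in the leading constant.

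**Extremal functions.** The majorant used for gates is due to Beurling and Selberg (see Vaaler, 1985). Theorem 1 is related to the best band-limited minorant of $|x|$ (Littmann, 2006). Lemma 3 adapts the classical bound for incomplete polynomials (Kemperman & Lorentz, 1979).

**Random formulas.** Theorem 3 uses the random formulas of Talagrand (1996), with which O'Donnell & Wimmer (2007) approximate majority. Klivans et al. (2010) approximate random formulas by polynomials in the number of satisfied terms. We combine this idea with a cutoff in the count.

## 6 Limitations and conclusion

The expansions are asymptotic and should not replace exact computation at small orders. For the primary contract of Anonymous (2027), the boundary program at order six gives the ratio 1.22, whereas $1+\pi^2/18\approx1.55$. We do not locate the order, between $n^{1/6}$ and $n^{2/3}\log^4n$, at which the arrangement starts to help. The rule in Theorem 3 has superpolynomial size, and we do not claim that its rate is optimal.

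When the order is small compared with the sample size, an external coin reduces the relative cost of dependence from $\kappa/\sqrt r$ to $\pi^2/(3r)$. No deterministic processing of the outcomes can replace it.

## A Frequencies of the count

Let $2\le r<N$, $0<p<1$, $q=1-p$ and $D(\omega)=2\sqrt{Npq}\,|\sin(\omega/2)|$. Then $|q+pe^{i\omega}|^2=1-D(\omega)^2/N$.

**Lemma 2 (Low frequencies).** *Let $k=\lfloor r/2\rfloor$, $|\omega|\le2\pi$ and $D(\omega/2)\le\sqrt{k-1}$. For $P\in\mathcal L_r(p)$,*
$$|\mathbb E_Pe^{i\omega T}-\mathbb E_pe^{i\omega T}|\le\pi r\tau,\qquad \tau=\exp\{-\tfrac12(\sqrt{k-1}-D(\omega/2))^2\}.$$

*Proof.* Let $K_j$ be the orthonormal Krawtchouk polynomials. Their three-term recurrence has off-diagonal coefficients $a_j=\sqrt{j(N-j+1)pq}$. The polynomials $K_0,\dots,K_k$ are also orthonormal under $P$.

Put $e_j(s)=\mathbb E_p[e^{isT}K_j(T)]$. Expanding
$$e^{isT}=\prod_l\{q+pe^{is}+(e^{is}-1)(Y_l-p)\}$$
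shows that $(|e_j(s)|^2)_j$ is a binomial law with mean $\mu=D(s)^2$. Chernoff's inequality bounds its tail from $j\ge\mu$ onwards by $e^{-(\sqrt j-\sqrt\mu)^2}$. Hence $|e_{k-1}|^2+|e_k|^2\le\tau^2$ for $|s|\le|\omega|/2$.

Let $A_s=\sum_{j<k}e_j(s)K_j(T)$. Then $A_0=1$, and the recurrence gives
$$\partial_sA_s-iTA_s=ia_k(e_kK_{k-1}-e_{k-1}K_k).$$
Integrating the derivative of $e^{-isT}A_s$ up to $s=\omega/2$ yields
$$\|A_s-e^{isT}\|_{L^2(P)}\le\sqrt{kNpq}\,|s|\tau\le\tfrac\pi2k\tau,$$
where we used $\sqrt{Npq}\,|s|\le\frac\pi2D(s)$. Since $\|A_s\|_{L^2(P)}\le1$, Cauchy–Schwarz gives $|\mathbb E_P(e^{i\omega T}-A_s^2)|\le\pi k\tau$. The same bound holds under independence, and $\mathbb E_PA_s^2=\mathbb E_pA_s^2$. □

**Lemma 3 (High frequencies).** *If $f$ is a real polynomial of degree at most $r$ and $D(\omega)\ge\sqrt{2r}$, then*
$$|\mathbb E_pf(T)e^{i\omega T}|\le\exp\{-\tfrac12(D(\omega)-\sqrt{2r})^2\}\,\mathbb E_p|f(T)|.$$

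*Proof.* Normalise $\mathbb E_p|f|=1$, and put $\theta=1-r/N$ and $R=N(1-\theta^2)\le2r$. Expanding $f$ in falling factorials gives $\mathbb E_pf(T)z^T=(q+pz)^{N-r}Q(z)$, with $Q$ real of degree at most $r$. Therefore
$$|\mathbb E_pf(T)e^{i\omega T}|^2=S(y),\qquad y=1-D(\omega)^2/N,$$
where $S$ has degree at most $N$ and vanishes to order at least $\theta N$ at zero. Our frequency has $y\le\theta^2$. Varying the frequency shows that $|S|\le1$ on $[\theta^2,1]$. We may assume $y>0$.

Substitute $y=\frac{1+\theta^2}2-\frac{1-\theta^2}4(\zeta+\zeta^{-1})$. The polynomial $\zeta^NS(y)$ is bounded by one on the unit circle and vanishes to order at least $\theta N$ at $\zeta_0=(1-\theta)/(1+\theta)$. For $\zeta=e^{-v}\in(\zeta_0,1]$, the maximum principle gives
$$\log|S(y)|\le\Lambda(v):=Nv+\theta N\log\frac{\zeta-\zeta_0}{1-\zeta_0\zeta}.$$
Here $\Lambda(0)=0$ and
$$\Lambda'(v)=N(1-\theta^2/y)\le-N(\theta^2-y)=-R\sinh^2(v/2).$$
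Thus $\Lambda(v)\le-R\{\cosh(v/2)-1\}^2$. Since $D(\omega)=\sqrt R\cosh(v/2)$, the claim follows. □

**Proof of Proposition 1.** (a) By the Paley–Wiener theorem, $u(x)=\int v(\xi)e^{i\xi x}d\xi$ with $v$ bounded and supported on $|\xi|\le\sqrt{2r}/(1+\varepsilon)$. On that set,
$$D(\xi/2\sigma)\le(1+o(1))\sqrt{r/2}\,/(1+\varepsilon).$$
Lemma 2 makes the error exponentially small in $r$.

(b) The function $F-1$ is a combination of the characters $e^{2\pi ijt/m}$, $0<|j|\le m/2$, with coefficients of modulus at most one. Eventually $D(2\pi j/m)\ge(1+\varepsilon)\sqrt{2r}$, and also $D(2\pi j/m)\ge4\sqrt{Npq}\,|j|/m$. Hence
$$\Delta_j:=D(2\pi j/m)-\sqrt{2r}\ge c_\varepsilon|j|\sqrt r.$$
Write $u$ as a Fourier integral with $|v(\xi)|\le C(1+|\xi|)^{-6}$. Shifting a frequency by $\xi/\sigma$ changes $D$ by at most $2|\xi|$. Use Lemma 3 when $|\xi|\le\Delta_j/4$, and the trivial bound otherwise. Character $j$ contributes $O(\Delta_j^{-5})\mathbb E_p|f|$, and summing over $j$ proves the claim. □

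## B Benchmark and calibration

Write $N=\nu p_0(1-p_0)/\delta^2$. Define $B_p(x)=\sigma b_p(Np_0+\sigma x)$, using the gamma function at noninteger arguments. For $p=p_0+z\delta$, Stirling's formula gives $B_p(x)\to\varphi(x-z\sqrt\nu)$ locally uniformly for complex $x$ and $\operatorname{Re}\nu>0$. All derivatives in $x$ and $\nu$ therefore converge locally uniformly. Also $\max_tB_p(x_t)=O(1)$.

Suppose that $u$ is continuous and piecewise $C^2$, with uniform bounds on its support, derivatives and number of pieces. Its Fourier transform is $O(\xi^{-2})$, so Poisson summation gives
$$\sigma^{-1}\sum_tu(x_t)e^{i\xi x_t}=\int u(x)e^{i\xi x}dx+O(1/N),\qquad|\xi|\le\pi\sigma.\tag2$$

**Proof of Lemma 1.** Under independence, the best rule constrained at $L$ and $U$ is valid on the whole null (Lehmann & Romano, 2005, Theorem 3.7.1). Duality gives
$$\beta_N=\min_{\lambda\ge0}V_N(\lambda),\qquad V_N(\lambda)=\alpha(\lambda_L+\lambda_U)+\sum_tg(t)_+,$$
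where $g=b_{p_0}-\lambda_Lb_L-\lambda_Ub_U$. The Gaussian power likewise minimises $V(\lambda)=\alpha(\lambda_L+\lambda_U)+\int G_+$.

By complementary slackness, a Gaussian minimiser makes $G$ positive exactly on the optimal interval. Both multipliers are then positive, and the equations $G(\bar c_i)=0$ determine them. The zeros are simple because $G/\varphi$ is strictly concave.

Every density $u=\varphi(x-z\sqrt\nu)$ satisfies $\nu\partial_\nu u=-\frac12(u'+xu)'$. At the minimiser, therefore,
$$\nu\partial_\nu V=-\tfrac12\big[G'+xG\big]_{\bar c_1}^{\bar c_2}=\tfrac12\{G'(\bar c_1)-G'(\bar c_2)\}>0.$$
The Gaussian power thus increases strictly and continuously from $\alpha$ to one, and $\bar\nu$ is well defined.

The local limit theorem and Scheffé's lemma give $V_N\to V$ locally uniformly. Minimisers satisfy $\lambda_L+\lambda_U\le1/\alpha$, so they converge too. As $\beta_N$ is nondecreasing, the formula for $n$ follows.

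Put $G_N=B_{p_0}-\lambda_LB_L-\lambda_UB_U$. The ratio $G_N/B_{p_0}$ is strictly concave. Near $(\bar\lambda,\bar\nu)$ it has two simple zeros $c_1<c_2$, and we write $I=[c_1,c_2]$. By (2),
$$V_N=\alpha(\lambda_L+\lambda_U)+\int_IG_N+O(1/n).$$
The derivative of the integral in $\log\nu$ tends to $\Gamma/2$ as $(\delta,\lambda,\nu)\to(0,\bar\lambda,\bar\nu)$. For $N,N'\sim n$, the difference $\beta_N-\beta_{N'}$ lies between the values of $V_N-V_{N'}$ at the two minimisers. It therefore equals $(\Gamma/2+o(1))(N-N')/n+O(1/n)$. Now use $\beta_{n-1}<\rho\le\beta_n$. □

From now on $\lambda$, $g$, $G_N$ and $I$ refer to a minimiser at $N$, so $c_i\to\bar c_i$. Write $\bar\psi(t)=\mathbb E_p[\psi\mid T=t]$. Every rule satisfies
$$\beta_N-\mathbb E_{p_0}\psi=\sum_t|g(t)|\,|\bar\psi(t)-\mathbf 1_I(x_t)|+\sum_{p\in\{L,U\}}\lambda_p(\alpha-\mathbb E_p\psi).\tag3$$
Both sums vanish for the independent optimum. Hence $\int_IB_p=\alpha+O(1/\sigma)$ at both boundaries, and $\int_IB_{p_0}=\beta_N+O(1/\sigma)$. We also have $\sigma|g(t)|\le C|x_t-c_i|$ for every $t$.

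**Lemma 4 (Calibration).** *Let $\ell\to0$, $\sigma\ell\to\infty$ and $0<\eta=o(\ell)$. For $d$ near $c=(c_1,c_2)$, let $u_d(x_t)$ be continuous in $d$ and satisfy*
$$|u_d(x_t)-\mathbf 1_{[d_1,d_2]}(x_t)|\le C\sum_i(1+|x_t-d_i|/\ell)^{-2}.$$

*(a) Some $d=c+O(\ell)$ has $\mathbb E_Lu_d(X)=\mathbb E_Uu_d(X)=\alpha-\eta$. If these expectations equal $\int_{d_1-s\ell}^{d_2+s\ell}B_p+o(\ell)$ for a constant $s$, then $d=(c_1+s\ell,c_2-s\ell)+o(\ell)$.*

*(b) For this $d$, suppose that $\mathbb E_P\psi\le\mathbb E_pu_d(X)+o(\eta)$ uniformly over local $p$ and $P\in\mathcal L_r(p)$. Suppose also that $\psi\le\alpha/2$ outside a fixed bounded range of $X$. Then $\psi$ is eventually valid.*

*Proof.* (a) Uniformly in $d$, we have $\mathbb E_pu_d=\int_{d_1}^{d_2}B_p+O(\ell)$. Let $A$ have rows $(-\varphi_p(\bar c_1),\varphi_p(\bar c_2))$ for $p=L,U$. It is invertible because $\varphi_U/\varphi_L$ is strictly increasing. With $d=c+\ell y$, the two equations become $Ay+e(y)=0$. Here $e$ is continuous and $|e|\le C'+o(1)$ on each fixed ball, with $C'$ independent of the ball. Brouwer's theorem applied to $-A^{-1}e$ gives a bounded solution. The additional hypothesis gives $A\{y-(s,-s)\}=o(1)$.

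(b) For a sufficiently large constant $Z$, Chebyshev's inequality proves validity when $|p-p_0|\ge Z\delta$. For $p=p_0+z\delta$ with $|z|\le Z$, we have
$$\partial_z\mathbb E_pu_d=\frac{\delta\,\mathbb E_p[u_d(X)(T-Np)]}{p(1-p)}.$$
By the central limit theorem and uniform integrability, this converges uniformly to the derivative of $\int_{\bar c_1}^{\bar c_2}\varphi(x-z\sqrt{\bar\nu})\,dx$. That function has a single critical point, a maximum, and equal values at $z_L$ and $z_U$. Its derivative is thus positive on $[-Z,z_L]$ and negative on $[z_U,Z]$. Eventually $\mathbb E_pu_d\le\alpha-\eta$ on both intervals. □

## C Randomised rules

We use the following facts from Vaaler (1985, Lemma 5 and Theorem 6). The function $H$ is odd and of exponential type $2\pi$. It satisfies $|H|\le1$ and $|H-\operatorname{sgn}|\le K$, where $K(x)=(\sin\pi x/\pi x)^2$. For $0<|t|<1$,
$$\tfrac12\int H'(x)e^{-2\pi itx}dx=\pi t(1-|t|)\cot\pi t+|t|.$$
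For $x>0$, the defining series gives
$$1-H(x)=\frac{\sin^2\pi x}{\pi^2}\int_0^\infty e^{-xs}\{s\coth(s/2)-2\}\,ds=O(x^{-3}).$$
The transform above is $1-\pi^2t^2/3+O(|t|^3)$. Integration by parts and comparison of the $t^2$ terms give
$$\int x\{\operatorname{sgn}x-H(x)\}\,dx=\tfrac16.\tag4$$

**Proof of Theorem 1.** By (1), it suffices to show that the least loss is $(1+o(1))\Gamma h^2/12$.

*Upper bound.* Put
$$u_d(x)=\tfrac12H\Big(\frac{x-d_1}{h_+}\Big)-\tfrac12H\Big(\frac{x-d_2}{h_+}\Big),\qquad\psi=\max\{u_d(X),0\}.\tag5$$
Every $x$ is a fixed distance from at least one endpoint, so $-O(h^3)\le u_d\le1$. Apply Lemma 4 with $\ell=h_+$ and $\eta=r^{-5/4}$. Proposition 1(a) gives $\mathbb E_P\psi=\mathbb E_pu_d+O(r^{-3/2})$ at local rates. Thus $\psi$ is valid, and its retention varies by $o(1/r)$ over $\mathcal L_r(p_0)$.

Since $H-\operatorname{sgn}$ is odd and integrable, Lemma 4(a) applies with $s=0$ and gives $d=c+o(h)$. Substitute $y=(x_t-c_i)/h_+$, a grid whose mesh tends to zero. Dominated convergence, with majorant $C|y|(1+|y|)^{-3}$, and (4) give
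$$\sum_tg(t)\Big\{\operatorname{sgn}(x_t-c_i)-H\Big(\frac{x_t-d_i}{h_+}\Big)\Big\}=h_+^2\{G'(\bar c_i)/6+o(1)\}.$$
By (3), the loss is $\Gamma h_+^2/12+o(1/r)$. Let $\varepsilon\to0$.

*Lower bound.* Let $\psi$ be a valid count rule and fix an integer $M$. Put $\Omega=2\pi\sigma/m$ and define the Fejér kernels
$$F_k(t)=1+2\sum_{j=1}^{M-1}(1-j/M)\cos\{j\Omega(x_t-c_k)\},\qquad k=1,2.$$
They are $m$-periodic, have mean one and lie in $[0,M]$.

Let $W=\lambda_LB_L+\lambda_UB_U$. Choose fixed smooth functions $0\le\chi_k\le1$ that equal one near $\bar c_k$. Take their supports disjoint and so small that $M|G_N|\le W$ on them. Then
$$w(t)=1-\sum_k\frac{G_N\chi_k}{W}(x_t)\{F_k(t)-1\}\ge0.$$
For the dual polynomial $f\ge\psi\ge0$ at either boundary, Proposition 1(b) gives
$$\mathbb E_p[w\psi]\le\mathbb E_p[wf]\le\alpha+O(r^{-2}).$$
Moreover,
$$b_{p_0}-w(\lambda_Lb_L+\lambda_Ub_U)=g\Big\{1+\sum_k\chi_k(F_k-1)\Big\},$$
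and the expression in braces is nonnegative. Multiplying by $\psi$ and summing gives
$$\mathbb E_{p_0}\psi\le\beta_N+\sum_k\sum_tg(t)_+\chi_k(x_t)\{F_k(t)-1\}+O(r^{-2}).$$
By (2), the sums over $t$ can be replaced by integrals with error $O(1/N)=o(1/r)$. Integration by parts gives
$$\int(G_N)_+\chi_k\cos\{j\Omega(x-c_k)\}\,dx=-\frac{|G'(\bar c_k)|+o(1)}{j^2\Omega^2}.$$
The loss is therefore at least
$$\frac{2\Gamma}{\Omega^2}\sum_{j=1}^{M-1}\frac{1-j/M}{j^2}-o(1/r).$$
Since $\Omega\sim2\pi/\{(1-\varepsilon)h\}$, letting $M\to\infty$ and $\varepsilon\to0$ gives $\Gamma h^2/12$. □

## D Deterministic rules

**Proof of Theorem 2.** By (1), it suffices to show that the least loss in each class is $\frac h2\{\varphi(\bar c_1)+\varphi(\bar c_2)+o(1)\}$.

*Upper bound.* Add $\frac12\sum_iK((x-d_i)/h_+)$ to the function $u_d$ in (5). The result majorises $\mathbf 1_{[d_1,d_2]}$ and satisfies Proposition 1(a). Since $\int K=1$, Lemma 4 applies with $\ell=h_+$, $\eta=r^{-5/4}$ and $s=1/2$. It gives a valid gate with endpoints $c_1+h_+/2+o(h)$ and $c_2-h_+/2+o(h)$. Letting $\varepsilon\to0$ gives the required loss.

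*Lower bound.* Let $\psi$ be a valid deterministic rule with loss $O(h)$. Fix $p\in\{L,U\}$ and its dual polynomial $f\ge\psi$. We prove
$$\mathbb E_p(f-\psi)\ge\tfrac h2\{\varphi_p(\bar c_1)+\varphi_p(\bar c_2)-o(1)\}.\tag6$$
This suffices by (3), since $\sum_p\bar\lambda_p\varphi_p(\bar c_i)=\varphi(\bar c_i)$.

Fix $M\ge1$ and put
$$\varrho(v)=\max(v,-Mv),\qquad J(v)=\min_{k\in\{0,1\}}\varrho(v-k),\qquad J^\circ(v)=\min_{k\in\mathbb Z}\varrho(v-k).$$
Determinism gives $J(f)\le f-\psi$. The function $J^\circ\le J$ is 1-periodic, subadditive and $M$-Lipschitz, with mean $M/\{2(M+1)\}$.

*Step 1: reduction to one variable.* We construct a random univariate polynomial $\tilde f$ of degree at most $r$. Its norm $\|\tilde f\|_1=\mathbb E_p|\tilde f(T)|$ will have bounded expectation. Uniformly for bounded $x_t$, it will satisfy
$$\mathbb E|\tilde f(t)-\mathbf 1_I(x_t)|\le\mathbb E_p\big[|f-\mathbf 1_I(X)|\,\big|\,T=t\big],\tag7$$
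$$\mathbb EJ(\tilde f(t))\le\mathbb E_p[J(f)\mid T=t]+o(h)\,\mathbb E_p[f\mid T=t].\tag8$$
For count rules take $\tilde f=f$. Otherwise assume $r=o(n^{1/6})$, and identify vectors with their sets of ones.

Let $t_0=\lfloor Np-C_1\sqrt{Nr}\rfloor$, and let $\Xi$ be a uniform set of size $t_0$. For $t\ge t_0$, let $\tilde f(t)$ be the average of $f$ over the $t$-sets containing $\Xi$. A monomial with $s$ variables outside $\Xi$ averages to the ratio of falling factorials $(t-t_0)_s/(N-t_0)_s$. Hence $\tilde f$ extends to a polynomial of degree at most $r$. Jensen's inequality gives (7).

For $p$ bounded away from zero and one, hypercontractivity gives $\|\tilde f\|_2\le C^r\|\tilde f\|_1$ (O'Donnell, 2014, Chapter 10). Hoeffding's inequality gives $\mathbb P_p(T<t_0)\le e^{-2C_1^2r}$. For large $C_1$, Cauchy–Schwarz shows that counts below $t_0$ carry at most half of $\|\tilde f\|_1$. Thus $\mathbb E\|\tilde f\|_1\le2\mathbb E_pf\le2\alpha$.

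For (8), work with the uniform law on $t$-sets and its $L^1$ norm $\|\cdot\|$. Let $S_j$ average over exchanges of $j$ ones with $j$ zeros, where $0\le j\le j_*=\min(t,N-t)$. Checking monomials shows that $S_jf(y)$ is a polynomial of degree at most $r$ in $j$.

For any function $|\vartheta|\le1$, the polynomial $Q(j)=\mathbb E[\vartheta S_jf]$ is bounded by $\|f\|$ at the integers of $[0,j_*]$. Markov's polynomial inequality gives $\max|Q'|\le2r^2\max|Q|/j_*$ on this interval. Since $r^2\le j_*/2$, comparison with the nearest integer gives $\max|Q|\le2\|f\|$, as in Ehlich & Zeller (1964). Consequently
$$\|S_jf-f\|\le4r^2j\|f\|/j_*.$$

Couple a uniform $t$-set $Y$ with a uniform subset $\Xi\subseteq Y$ of size $t_0$. Then $\tilde f(t)=\mathbb E[f(Y)\mid\Xi]$. The function $f^*(Y)=\mathbb E[\tilde f(t)\mid Y]$ is a mixture of the $S_jf$ with $j\le t-t_0=O(\sqrt{Nr})$. Therefore
$$\|f^*-f\|=O(r^{5/2}N^{-1/2})\|f\|=o(h)\|f\|.$$
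Write $J=J_1-J_2$ with $J_2(v)=\{(M+1)v-M\}_+$. Both $J_1$ and $J_2$ are convex. Jensen's inequality gives $\mathbb EJ_1(\tilde f(t))\le\mathbb EJ_1(f)$ and
$$\mathbb EJ_2(\tilde f(t))\ge\mathbb EJ_2(f^*)\ge\mathbb EJ_2(f)-(M+1)\|f^*-f\|.$$
Subtracting proves (8).

*Step 2: choice of a window.* We treat $c_1$, as $c_2$ is symmetric. Fix a small $\gamma>0$ and a large integer $R$. On the shell $\gamma\le|x_t-c_1|<2\gamma$, both $\sigma|g|$ and $\sigma b_p$ are bounded below. By (3) and (7), the sum of $\mathbb E|\tilde f(t)-\mathbf 1_I(x_t)|$ over this shell is $O(\sigma h)=O(m)$.

Split the shell into $R$ concentric shells of equal width. One of them, $\mathcal S$, carries at most $Cm/R$ of the sum, where $C$ does not depend on $R$. Let $\mathcal C$ be the counts enclosed by $\mathcal S$. Choose a smooth $0\le\chi\le1$ that equals one on $\mathcal C$ and vanishes outside $\mathcal C\cup\mathcal S$, with derivatives bounded in terms of $\gamma$ and $R$.

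*Step 3: integrality.* Label the residue classes modulo $m$ by $s=0,\dots,m-1$, starting from the first count with $x_t\in I$. Apply Proposition 1(b) with $u=\chi/B_p$ and with $F$ equal to $m$ times the indicator of a class. This gives
$$\sum_{t\text{ in class }s}\chi(x_t)\tilde f(t)=a+O(r^{-3/2})\|\tilde f\|_1,$$
where $a$ does not depend on $s$. Taylor's formula and $\int_{c_1}^\infty\chi'=-1$ give
$$\sum_{t\text{ in class }s}\chi(x_t)\mathbf 1_I(x_t)=a'-s/m+O(h).$$
Subtract the two identities and move the terms in $\mathcal S$ into the error. Modulo one,
$$\sum_{t\in\mathcal C\text{ in class }s}\tilde f(t)\equiv a-a'+s/m+e_s,\qquad\sum_s\mathbb E|e_s|\le Cm/R+o(m).$$
Apply $J^\circ$, use subadditivity and sum over $s$ to obtain
$$\sum_{t\in\mathcal C}\mathbb EJ(\tilde f(t))\ge m\Big\{\frac M{2(M+1)}-\frac{CM}R-o(1)\Big\}.$$
By (8) and $J(f)\le f-\psi$, for large $R$,
$$\mathbb E_p[(f-\psi)\mathbf 1_{T\in\mathcal C}]\ge\frac m\sigma\min_{|x-c_1|\le2\gamma}B_p(x)\Big\{\frac M{2(M+1)}-\frac{CM}R\Big\}-o(h).$$
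Add the bound from the disjoint window at $c_2$. Let $R\to\infty$, and then let $M\to\infty$ and $\gamma,\varepsilon\to0$. This proves (6). □

## E A rule that reads the arrangement

**Proof of Theorem 3.** Put $w=\lfloor r/\log^3N\rfloor$, $W=Np_0/w$ and $\ell=W/\sigma$. Then $W\to\infty$ and $\ell\le N^{-1/6+o(1)}$. We construct a valid deterministic rule with loss $O(\ell^2)=O(n\log^6n/r^2)$, which suffices by Lemma 1.

*The profile.* For $d$ near $c$, let $t_i=Np_0+\sigma d_i$ and define
$$\mu_i(t)=\binom tw\Big/\binom{t_i}w,\qquad u_d(x_t)=e^{-\mu_2(t)}(1-e^{-\mu_1(t)}).$$
For $t\ge w$, the function $\mu_i$ is convex and log-concave. It has $\mu_i(t_i)=1$ and $\mu_i'(t_i)\sim1/W$. Hence $\mu_i(t)\le e^{-(t_i-t)/(2W)}$ at counts below $t_i$, while above $t_i$,
$$1+\frac{t-t_i}{2W}\le\mu_i(t),\qquad(\log\mu_i)'(t)\le\frac2W.$$
It follows that $|u_d-\mathbf 1_{[d_1,d_2]}|\le\sum_ie^{-|x_t-d_i|/(2\ell)}$. Fix $d$ by Lemma 4(a), with $\eta=N^{-2}$.

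*The rule.* For $i=1,2$ and each $w$-set $S$, draw independent Poisson variables $\Pi_{i,S}$ of mean $1/\binom{t_i}w$. The polynomial
$$Z_i(y)=\sum_S\Pi_{i,S}\prod_{l\in S}y_l$$
has degree at most $w$. For fixed $y$ of weight $t$, it is Poisson with mean $\mu_i(t)$. Define $\tau_i>t_i$ by $\mu_i(\tau_i)=40\log N$, so that $W<\tau_i-t_i=o(\sigma)$. Put
$$E_i=\mathbf 1\{Z_i=0,\ T\le\tau_i\},\qquad\psi=E_2(1-E_1)\mathbf 1\{X\ge\bar c_1-1\}.$$
This rule vanishes outside a bounded range of $X$, and $\mathbb E_\Pi\psi(y)=u_d(x_t)+O(N^{-5})$ uniformly in $y$.

*Polynomial cutoffs.* A step function on $[0,N]$ can be approximated within $\epsilon$, outside a gap of width $\Delta\le N$, by a $[0,1]$-valued polynomial of degree $O((N/\Delta)\log(1/\epsilon))$ (Diakonikolas, Gopalan et al., 2010).

Let $j=\lceil40e^4\log N\rceil$. For each $k\ge0$ with $2^kW\le N$, take such an approximation of a downward step, with gap $(\tau,\tau+2^kW)$ and error $e^{-4j2^k}$. Their product $\theta_\tau$ has degree $O(w\log^2N)$, takes values in $[0,1]$, and satisfies
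$$\theta_\tau(t)\ge1-N^{-5}\quad(t\le\tau),\qquad\theta_\tau(t)\le e^{-2j(t-\tau)/W}\quad(t\ge\tau+W).$$

*A dual polynomial.* Put $\theta_i^+=\theta_{\tau_i}$, $\theta_i^-=\theta_{\tau_i-W}$ and
$$P_i^\pm=\Big\{\sum_{k<j}(-1)^k\binom{Z_i}k\pm\binom{Z_i}j\Big\}\theta_i^\pm(T)\pm N^{-5}.$$
By Bonferroni's inequalities, the alternating sum is within $\binom{Z_i}j$ of $\mathbf 1\{Z_i=0\}$. Hence $P_i^-\le E_i\le P_i^+$ and
$$\mathbb E_\Pi(P_i^+-P_i^-)\le e^{-\mu_i}|\theta_i^+-\theta_i^-|+2\frac{\mu_i^j}{j!}(\theta_i^++\theta_i^-)+2N^{-5}.$$
The first term is at most $N^{-5}$. Indeed, the cutoffs agree to that accuracy below $\tau_i-W$, and $\mu_i\ge5\log N$ above it. For the second term, the bound $\mu_i(t)\le40(\log N)e^{2(t-\tau_i)_+/W}$ gives
$$\frac{\mu_i^j\,\theta_i^\pm}{j!}\le\Big(\frac{40e^3\log N}j\Big)^j\le N^{-5}.$$
Thus $f=P_2^+(1-P_1^-)$ majorises $\psi$ and has degree $O(w\log^2N)\le r$. Independence of the two Poisson families gives $\mathbb E_\Pi(f-\psi)=O(N^{-5})$ at every $y$.

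*Fixing the list.* On the $t$-sets, $\psi$ uses family $i$ only if $t\le\tau_i$. For two such sets $y,y'$, deleting the terms contained in $y\cap y'$ makes $\psi(y)$ and $\psi(y')$ independent. If $y,y'$ are independent and uniform, the expected number of relevant deleted terms is at most
$$\sum_{i:\,t\le\tau_i}\mu_i(t)(t/N)^w=O(N^{-10}).$$
Hence $\operatorname{Var}_\Pi\bar\psi(t)=O(N^{-10})$. Summing over $t$, we find a realisation of $\Pi$ for which
$$|\bar\psi(t)-u_d(x_t)|+\{\bar f(t)-\bar\psi(t)\}=O(N^{-4})\qquad\text{for every }t.$$
Fix this realisation. For every $p$ and $P\in\mathcal L_r(p)$,
$$\mathbb E_P\psi\le\mathbb E_pf\le\mathbb E_pu_d+O(N^{-4}).$$
Lemma 4(b) proves validity. Finally, (3), the exponential bound on the profile and $d=c+O(\ell)$ give loss $O(\ell^2)$. □

## F Claim-status ledger

- Theorems 1 and 2 are proved with matching leading constants. Every constructed rule is valid on the complete null for sufficiently small $\delta$.
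- Theorem 3 is an upper bound obtained by the probabilistic method.
- The leading behaviour of $N_r^{\rm det}-n$ outside $r=o(n^{1/6})$ is not determined.
- No proof relies on numerical computation.
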